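# M-ESTIMATES IN SEMIPARAMETRIC REGRESSION WHEN THE NUMBER OF SERIES TERMS IS PROPORTIONAL TO THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model $Y_i=x_i^\tau\beta_0+g(t_i)+e_i$, let $\beta_0$ be estimated with a convex Lipschitz loss and an arbitrary nonrandom series of $q\le\kappa n$ terms, where $\kappa<1$. We assume that $x_i-Ex_i$ are i.i.d. and independent of the errors, that the series approximates $g$ and $Ex_i$, and that the errors are i.i.d. with a positive density of finite Fisher information. For symmetric errors and an odd Lipschitz score, such as Huber's, we prove that the estimate is $\sqrt n$-asymptotically normal for every such series if and only if $xP(|e_1|>x)\to0$. Without symmetry, a finite mean and an intercept suffice. For B-splines on a regular design with a fixed number of points per knot interval, a logarithmic moment suffices. If the score has jumps and $\beta_0$ is scalar, the first two tail conditions still give the rate $\sqrt n$, with normal scale mixtures as limits. Valid confidence sets are constructed in both cases.

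*Key words and phrases:* Asymptotic normality, heavy tails, M-estimation, many nuisance parameters, semiparametric regression model, weak law of large numbers.

## 1. Introduction

We study the partly linear model

$$Y_i=x_i^\tau\beta_0+g(t_i)+e_i,\qquad x_i=m(t_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\beta_0\in R^p$ with $p$ fixed, the $t_i$ are nonrandom, and $g$ and $m$ are unknown. The sequences $\{e_i\}$ and $\{\xi_i\}$ are i.i.d. and independent of each other, and $E\xi_i=0$.

Gao and Shi (1997) replaced $g$ by a series of $q$ terms and minimized a convex, possibly nonsmooth, loss. For nonrandom $x_i$ orthogonal to the series terms, they showed that the estimate of $\beta_0$ has the same normal limit as when $g$ is known. Their leverage condition forces $q^4/n\to0$. Their simulations follow (1) with $m=0$, use samples as small as 30, and include Cauchy errors. In such samples the series uses up a noticeable fraction of the data. This raises the question of whether the M-estimate remains robust when that fraction does not vanish.

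For least squares, Donald and Newey (1994) treated $q/n\to0$. Cattaneo, Jansson and Newey (2018) allowed $q$ to be proportional to $n$, under fourth moment conditions. For M-estimates, the theory of Huber (1973), Portnoy (1985), Mammen (1989) and He and Shao (2000) requires at least $q/n\to0$. Proportional growth was studied by El Karoui et al. (2013), Donoho and Montanari (2016), El Karoui (2018) and Bellec, Shen and Zhang (2022). In those papers the whole design is Gaussian or is built from independent entries, which excludes splines, polynomials and dummy variables.

The closest work is Lei, Bickel and El Karoui (2018), who proved coordinatewise normality for fixed designs with proportional growth. They need a smooth, strongly convex loss and light-tailed errors, together with design conditions that they verify for several random matrix ensembles. Strong convexity rules out every bounded score, including Huber's.

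In this paper the score is bounded, and the series may span any subspace of dimension at most $\kappa n$. There is no condition on leverages or eigenvalues. For Lipschitz scores and symmetric errors with a regular density, we find the exact tail condition for asymptotic normality over all such subspaces: the errors must obey the weak law of large numbers. Cauchy errors just fail this condition, although they are admissible for regular B-splines. The randomness of $\xi_i$ is used throughout, so our results do not contain those for an arbitrary fixed sequence $x_i$.

The fitted curve need not be consistent here, so one cannot expand the estimating equations around the true errors. We instead regard the profiled loss as a convex function of the data. Its local behaviour in $\beta$ comes from Le Cam's third lemma, combined with the inversion device of Hodges and Lehmann (1963). As in conditional randomization tests (Candès et al. (2018)), the normal law is supplied by the covariate. The main work is to prove that the curvature of this function stays positive, and that it becomes nonrandom, for every subspace.

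Section 2 states the main results, and Section 3 treats standard errors and confidence sets. The Appendix contains the assumptions and proofs.

## 2. Main Results

Let $V\subset R^n$ be spanned by the vectors $(z_j(t_1),\dots,z_j(t_n))^\tau$, where the $z_j$ are the series terms. Put $q=\dim V$, and let $P$ be the orthogonal projection onto $V$. We write $Y,e,g$ for the $n$-vectors in (1), and $X,m,\Xi$ for the matrices with rows $x_i^\tau,m(t_i)^\tau,\xi_i^\tau$. Functions of a real variable act on vectors coordinatewise. Define

$$F(y)=\min_{u\in V}\sum_{i=1}^n\rho(y_i-u_i). \tag{2}$$

The M-estimate $\hat\beta_n$ is any measurable minimizer of $F(Y-X\beta)$.

Let $s(y)$ be the subgradient of $F$ at $y$ with the smallest norm. If $\psi=\rho'$ exists everywhere, then $s(y)$ is $\psi$ applied to the residuals in (2). Let $f$ be the error density, $\varphi=-f'/f$, $I_f=E\varphi(e_1)^2$ and $B_0=E\xi_1\xi_1^\tau$. Set

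$$\sigma_n^2=n^{-1}E\|s(e)\|^2,\qquad A_n=n^{-1}E\langle s(e),\varphi(e)\rangle. \tag{3}$$

For Lipschitz $\psi$, integration by parts gives $A_n=n^{-1}\sum_iE\,\partial s_i(e)/\partial e_i$.

### 2.1. Asymptotic normality for Lipschitz scores

**Theorem 2.1.** *Let Assumptions A.1–A.5 hold. In particular, $q\le\kappa n$ and $\psi$ is bounded and Lipschitz.*

(i) *We have $\liminf A_n>0$, and $v_n^2=\sigma_n^2/A_n^2$ satisfies*

$$\{(1-q/n)I_f\}^{-1}\le v_n^2=O(1). \tag{4}$$

*Moreover,*

$$\sqrt n(\hat\beta_n-\beta_0)=(A_nB_0)^{-1}n^{-1/2}\,\Xi^\tau s(e)+o_p(1), \tag{5}$$

$$v_n^{-1}\sqrt n(\hat\beta_n-\beta_0)\to_D N(0,B_0^{-1}). \tag{6}$$

(ii) *If $\rho$ and $f$ are even, then (6) also holds conditionally on $X$, in probability.*

**Remark 2.1.** (i) No rate is required for the approximation of $g$. For the splines in Assumption A.5(c), it is enough that $g$ be continuous and that $m$ be Hölder continuous with exponent greater than $1/2$.

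(ii) The variance generally differs from the classical value $E\psi^2/(E\psi')^2$. Take step functions with two observations per step and an even $\rho$. Then $s_1(e)=-s_2(e)=\psi((e_1-e_2)/2)$. For Cauchy errors $(e_1-e_2)/2$ has the law of $e_1$, so $v_n^2$ is exactly four times the classical value.

(iii) For Gaussian designs, the lower bound in (4) is due to Donoho and Montanari (2016).

### 2.2. The exact tail condition

**Theorem 2.2.** *Let $p=1$ and $0<\kappa<1$. Let Assumptions A.2–A.4 hold, with $\rho$ and $f$ even. The following are equivalent.*

(a) *$xP(|e_1|>x)\to0$ as $x\to\infty$.*

(b) *For every sequence of designs satisfying Assumption A.1, there is a bounded sequence $v_n>0$ such that $v_n^{-1}\sqrt n(\hat\beta_n-\beta_0)\to_D N(0,B_0^{-1})$.*

*If $\limsup xP(|e_1|>x)=\infty$, then for some such sequence $\sqrt n(\hat\beta_n-\beta_0)$ is not bounded in probability.*

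**Remark 2.2.** For symmetric errors, (a) is equivalent to $n^{-1}\sum e_i\to_p0$ (Feller (1971), Section VII.7). It allows infinite variance and even infinite mean. With a fixed number of parameters, a bounded score makes tail conditions unnecessary. Theorem 2.2 shows how much of this protection survives for arbitrary series of proportional length. The designs used to prove necessity contain points of high leverage.

### 2.3. Scores with jumps

We now drop Assumption A.3, so that least absolute deviations and regression quantiles are included. Define the random variables

$$\nu_n=n^{-1/2}\|s(g+e)\|,\qquad \alpha_n=n^{-1}\langle s(g+e),\varphi(e)\rangle,\qquad \gamma_n=\alpha_n/\nu_n,$$

with $0/0=0$.

**Theorem 2.3.** *Let $p=1$, and let Assumptions A.1, A.2, A.4 and either A.5(a) or A.5(b) hold. Then $P(\gamma_n>0)\to1$, both $\gamma_n$ and $1/\gamma_n$ are $O_p(1)$, and*

$$\sup_x\Big|P\{\sqrt{nB_0}\,(\hat\beta_n-\beta_0)\le x\}-E\Phi(x\gamma_n)\Big|\to0. \tag{7}$$

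*In particular, $\hat\beta_n$ is $\sqrt n$-consistent.*

**Remark 2.3.** The mixture in (7) can be nondegenerate even for standard normal errors. Let $\rho(u)=|u|$, $g=m=0$ and $n=8N$. Choose three groups of observations, of sizes $N,N,2N$. Let $V^\perp$ consist of the vectors that take constant values $a,b,a+b$ on these groups and are unrestricted elsewhere.

The vector $s(e)$ maximizes $\langle s,e\rangle$ over $V^\perp\cap[-1,1]^n$. Hence $(a,b)$ is one of $\pm(1,0),\pm(0,1),\pm(1,-1)$, each with a positive probability not depending on $N$. Thus $\nu_n^2$ is randomly $7/8$ or $3/4$, whereas $\alpha_n\to_pE|e_1|/2$.

**Remark 2.4.** We do not determine the joint limit for $p>1$ when the score has jumps. Nor do we decide whether $\sqrt n$-consistency, without normality, holds for every $V$ under Cauchy errors.

## 3. Computational Aspects

The constants in (3) depend on $V$ and $f$ in a complicated way, but one additional fit estimates them. Put $\hat y=Y-X\hat\beta_n$, and draw $\zeta\sim N(0,I_n)$ independently of the data. Define

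$$\hat\sigma_n^2=\frac{\|s(\hat y)\|^2}{n},\qquad \hat A_n=\frac{\langle\zeta,\ s(\hat y+n^{-1/2}\zeta)-s(\hat y)\rangle}{\sqrt n},\qquad \hat B_n=\frac{X^\tau(I_n-P)X}{n-q}.$$

The middle expression is a Monte Carlo divergence estimate of the kind used by Ramani, Blu and Unser (2008). When the score has jumps, we instead invert a score test. For the quantile loss this is a rescaled form of the rank score test of Gutenbrunner et al. (1993).

**Theorem 3.1.** (i) *Under the conditions of Theorem 2.1(i),*

$$\sqrt n\,\hat A_n\hat\sigma_n^{-1}\hat B_n^{1/2}(\hat\beta_n-\beta_0)\to_D N(0,I_p).$$

(ii) *Under the conditions of Theorem 2.3, for each $z>0$ the set*

$$\{\beta:\ |X^\tau s(Y-X\beta)|\le z\hat B_n^{1/2}\|s(Y-X\beta)\|\}$$

*contains $\beta_0$ with probability tending to $2\Phi(z)-1$, and has diameter $O_p(n^{-1/2})$.*

Neither construction requires an estimate of $f$ or a consistent estimate of $g$.

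## A. Appendix

### A.1. Assumptions

The loss, the dimension $p$ and the laws of $e_1$ and $\xi_1$ do not depend on $n$.

**Assumption A.1.** The space $V$ is nonrandom, and $q\le\kappa n$ for a fixed $\kappa<1$ and all large $n$. Also $\min_{u\in V}\|g-u\|_1=o(n)$ and $\|(I_n-P)m\|\to0$ in the Frobenius norm.

**Assumption A.2.** The function $\rho$ is convex and Lipschitz, $\rho(0)=0$, and $\rho(u)>0$ for $u\ne0$. Its smallest Lipschitz constant is denoted by $K$.

**Assumption A.3.** The derivative $\psi=\rho'$ exists and has Lipschitz constant $L<\infty$.

**Assumption A.4.** The $e_i$ are i.i.d. with an everywhere positive, absolutely continuous density $f$, and $I_f<\infty$. The $\xi_i$ are i.i.d. and independent of the errors, with $E\xi_1=0$, $E\|\xi_1\|^4<\infty$ and $B_0$ positive definite.

**Assumption A.5.** At least one of the following holds.

(a) $E|e_1|<\infty$, and $V$ contains the constant vector $\mathbf 1$.

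(b) $\rho$ and $f$ are even, and $xP(|e_1|>x)\to0$.

(c) Assumption A.3 holds, $E\log(1+|e_1|)<\infty$ and $t_i=(i-1/2)/n$. Further, $n=\ell N$ for a fixed integer $\ell\ge\max(k,2)$, and $V$ consists of the splines of fixed order $k$ with simple knots $j/N$.

### A.2. Lemmas

Assumptions A.1, A.2 and A.4 are in force throughout. The letters $c,C$ denote positive constants that do not depend on $n$.

Since $\rho$ is coercive, the minimum in (2) is attained. The function $F$ is convex, is invariant under translation by $V$, and satisfies $|F(y)-F(y')|\le K\|y-y'\|_1$. If $r$ is any optimal residual vector, the subgradients of $F$ at $y$ are the vectors $s\in V^\perp$ with $s_i\in\partial\rho(r_i)$ for all $i$. In particular, $|s_i(y)|\le K$. Monotonicity of subgradients shows that $s_i(y)$ is nondecreasing in $y_i$.

Under Assumption A.3, we have $\{\psi(r)-\psi(r')\}^2\le L\{\psi(r)-\psi(r')\}(r-r')$. Summing over coordinates and using $s(y)-s(y')\in V^\perp$ gives

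$$\|s(y)-s(y')\|^2\le L\langle s(y)-s(y'),\,y-y'\rangle. \tag{8}$$

Thus $s$ is $L$-Lipschitz in that case.

Choose $a\in g+V$ with $\|a\|_1=o(n)$. Put $d=(I_n-P)m$, $\tilde X=\Xi+d$ and $\theta=\sqrt n(\beta-\beta_0)$. Then $\hat\theta=\sqrt n(\hat\beta_n-\beta_0)$ minimizes $F(a+e-n^{-1/2}\tilde X\theta)$. This function has the subgradient $-S(\theta)$, where

$$S(\theta)=n^{-1/2}X^\tau s(Y-X\beta)=n^{-1/2}\tilde X^\tau s(a+e-n^{-1/2}\tilde X\theta).$$

Note that $s(g+e)=s(a+e)$, $\nu_n\le K$ and $|\alpha_n|\le\nu_n\{I_f^{1/2}+o_p(1)\}$. Hence $(\nu_n,\alpha_n)$ is tight.

We use the Efron–Stein inequality in the following form. If $T$ is a function of independent variables and $T_j$ does not depend on the $j$th of them, then $\operatorname{Var}T\le\sum_jE(T-T_j)^2$.

**Lemma A.1.** *Suppose that $(\nu_n,\alpha_n)\to_D(\nu,\alpha)$ along a subsequence. Along it, for each fixed $\theta$,*

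$$S(\theta)\to_D\nu W-\alpha B_0\theta,$$

*where $W\sim N(0,B_0)$ is independent of $(\nu,\alpha)$. For $\theta=0$ the convergence is joint with that of $(\nu_n,\alpha_n)$. If $p=1$ and $\nu>0$ a.s., then*

$$P(\hat\theta\le\theta)\to E\Phi(\theta B_0^{1/2}\alpha/\nu). \tag{9}$$

**Proof.** Let $Q_\theta$ be the law of $(\Xi,e-n^{-1/2}\Xi\theta)$, and put $T(\Xi,e)=n^{-1/2}\Xi^\tau s(a+e)$. The contribution of $d$ is negligible for two reasons. First, $n^{-1/2}\|d^\tau s\|\le K\|d\|\to0$. Second, shifting $e$ by $n^{-1/2}d\theta$ changes its law by $o(1)$ in Hellinger distance, because $I_f<\infty$. It therefore suffices to find the limit of $T$ under $Q_\theta$.

We have

$$\int\{\sqrt f(z+h)-\sqrt f(z)-h(\sqrt f)'(z)\}^2dz=o(h^2),$$

and the integral is at most $I_fh^2$. By dominated convergence, the family $f(z+\xi^\tau h)$ is differentiable in quadratic mean. Theorem 7.2 of van der Vaart (1998) gives, under $Q_0$,

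$$\log\frac{dQ_\theta}{dQ_0}=-\theta^\tau\Delta-\tfrac12I_f\,\theta^\tau B_0\theta+o_p(1),\qquad \Delta=n^{-1/2}\Xi^\tau\varphi(e).$$

Given $e$, both $T$ and $\Delta$ are weighted sums of the $\xi_i$, and the largest weight is $o_p(1)$. By the Lindeberg theorem, $(\nu_n,\alpha_n,T,\Delta)$ converges in law. Given $(\nu,\alpha)$, the last two components of the limit are centered normal, with variances $\nu^2B_0$ and $I_fB_0$ and covariance $\alpha B_0$.

By Le Cam's third lemma (van der Vaart (1998), Theorem 6.6), the limit under $Q_\theta$ is obtained by weighting with $\exp(-\theta^\tau\Delta-I_f\theta^\tau B_0\theta/2)$. This leaves the law of $(\nu,\alpha)$ unchanged and shifts $T$ by $-\alpha B_0\theta$.

For $p=1$, convexity gives $\{S(\theta)<0\}\subset\{\hat\theta\le\theta\}$ and $\{\hat\theta<\theta\}\subset\{S(\theta)\le0\}$. The limit of $S(\theta)$ has no atom, and the right side of (9) is continuous in $\theta$. This proves (9). ∎

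The next lemma is the source of the tail condition. It uses a Hardy-type argument, in the spirit of the weighted Poincaré inequalities of Bobkov and Ledoux (2009).

**Lemma A.2.** *Let Assumption A.3 hold. Let $b_1,\dots,b_n$ be independent, with $P(|b_i|>x)\le\epsilon/x$ for all $x>0$. For every fixed $y$,*

$$E\|s(y+b)-Es(y+b)\|^2\le16KL\epsilon n.$$

**Proof.** Fix $j$ and all $b_i$ with $i\ne j$. Write $h(x)$ for the vector $s(y+b)$ when $b_j=x$. For integers $l$, put $d_l=h_j(2^{l+1})-h_j(2^l)\ge0$. For $x>0$, (8) and the Cauchy–Schwarz inequality give

$$\|h(x)-h(0)\|^2\le\Big\{\sum_{2^l<x}(L2^ld_l)^{1/2}\Big\}^2\le4L\sqrt x\sum_{2^l<x}2^{l/2}d_l.$$

The tail bound implies $E\{\sqrt{b_j}\,;\,b_j>2^l\}\le2\epsilon2^{-l/2}$. Consequently,

$$E\{\|h(b_j)-h(0)\|^2;\,b_j>0\}\le8L\epsilon\{h_j(\infty)-h_j(0)\}.$$

The negative half-line is treated in the same way. Since $h_j(\infty)-h_j(-\infty)\le2K$, we obtain $E\|h(b_j)-h(0)\|^2\le16KL\epsilon$. Now apply the Efron–Stein inequality to each coordinate of $s$ and sum. ∎

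**Lemma A.3.** *Let Assumption A.5(c) hold. Suppose that random vectors $y,y'$ satisfy $|y_i|+|y_i'|\le2|e_i|$, and that $y_i=y_i'$ whenever $|e_i|\le M$. Then*

$$\limsup_n n^{-1}E\|s(y)-s(y')\|^2\le\epsilon(M),$$

*where $\epsilon(M)\to0$ as $M\to\infty$.*

**Proof.** Let $C_j$ index the $\ell$ observations in the $j$th knot interval. Write an optimal fit to $y$ as $u=\sum_jc_jN_j$, where $N_j$ is the uniform B-spline whose support ends with interval $j$. Since $\ell\ge k$, the coefficients of the $k$ B-splines meeting interval $j$ are bounded in absolute value by $C\sum_{i\in C_j}|u_i|$.

Fix $j_0$ and $0<\omega<1$. Put $w_j=\exp(-\omega|j-j_0|)$ and $v=\sum_jw_jc_jN_j\in V$. For $i\in C_j$,

$$|v_i-w_ju_i|\le C\omega w_j\sum_{i'\in C_j}|u_{i'}|.$$

Also, $r\psi(r)\ge\rho(r)\ge c|r|-C$ implies $s_i(y)u_i\le C(1+|y_i|)-c|u_i|$. Insert these bounds in $\langle s(y),v\rangle=0$, and fix $\omega$ small enough to absorb the error term. We obtain

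$$\sum_{i\in C_{j_0}}|u_i|\le CU_{j_0},\qquad U_{j_0}=\sum_j\exp(-\omega|j-j_0|)\sum_{i\in C_j}(1+|e_i|). \tag{10}$$

The same holds for an optimal fit $u'=\sum_jc_j'N_j$ to $y'$. Under the logarithmic moment condition, the corresponding two-sided infinite series converges a.s. Hence the $U_j$ are tight, uniformly in $j$ and $n$.

Take a block of $D>2k$ consecutive intervals, from $j_1$ to $j_2$, on which all $|e_i|\le M$. Let $v$ now be the sum of $(c_j-c_j')N_j$ over the B-splines supported in the block. Except on the first and last $k$ intervals of the block, $v_i=u_i-u_i'$ and $y_i=y_i'$, so

$$\{s_i(y)-s_i(y')\}v_i\le-L^{-1}\{s_i(y)-s_i(y')\}^2.$$

On the excepted intervals, (10) bounds $|v_i|$ by $C(U_{j_1}+U_{j_2})$. Since $\langle s(y)-s(y'),v\rangle=0$ and $U_j\ge1$, the sum of $\{s_i(y)-s_i(y')\}^2$ over the block is at most $C(U_{j_1}+U_{j_2})$.

On any block of $D$ intervals this sum is at most $4K^2\ell D$. Dividing the sample into such blocks therefore bounds the limit superior by

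$$CD\,P(|e_1|>M)+C\sup_{j,n}E\min(1,U_j/D).$$

Choose first $D$ and then $M$ large. ∎

**Lemma A.4.** *Under Assumptions A.3 and A.5, $\nu_n^2-\sigma_n^2\to_p0$ and $\alpha_n-A_n\to_p0$. If $\tilde e$ is an independent copy of $e$, then also*

$$n^{-1}\{\langle s(e),s(\tilde e)\rangle-\|Es(e)\|^2\}\to_p0.$$

**Proof.** By (8),

$$\|s(a+e)-s(e)\|^2\le2KL\|a\|_1=o(n), \tag{11}$$

so we may take $a=0$.

Let $e_i'$ be i.i.d. with the law of $e_1$ given $|e_1|\le M$. Construct $e$ from $e'$ as follows. Independently for each $i$, with probability $P(|e_1|>M)$, replace $e_i'$ by a draw from the law of $e_1$ given $|e_1|>M$. We claim that there is an $L$-Lipschitz map $\bar s$ into $[-K,K]^n$ such that

$$\lim_{M\to\infty}\limsup_n n^{-1}E\|s(e)-\bar s(e')\|^2=0. \tag{12}$$

Under A.5(c), take $\bar s=s$ and use Lemma A.3. Under A.5(a) or (b), we have

$$\epsilon_M=\sup_{x\ge M}xP(|e_1|>x)\to0.$$

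Given $e'$, the differences $e_i-e_i'$ are independent and satisfy $P(|e_i-e_i'|>x\mid e')\le2\epsilon_M/x$. Take $\bar s(e')=E\{s(e)\mid e'\}$, which is an average of $L$-Lipschitz maps. Lemma A.2 gives (12).

Choose a bounded Lipschitz $\varphi_0$ with $E|\varphi(e_1)-\varphi_0(e_1)|\le\epsilon$. The three functions

$$n^{-1}\|\bar s(e')\|^2,\qquad n^{-1}\langle\bar s(e'),\varphi_0(e')\rangle,\qquad n^{-1}\langle\bar s(e'),\bar s(\tilde e')\rangle$$

have Lipschitz constants $O(n^{-1/2})$. The density of $e_1'$ is bounded above and below on $[-M,M]$, so its products satisfy a Poincaré inequality with a constant free of $n$. The three variances are therefore $O(1/n)$.

By (12), these functions approximate the three quantities in the lemma in $L^1$, up to $K\epsilon$ and a term that vanishes as $M\to\infty$. Let $n\to\infty$, then $M\to\infty$, then $\epsilon\to0$. ∎

The last two lemmas bound the curvature from below. They do not use Assumption A.3, except as part of A.5(c).

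**Lemma A.5.** *Suppose that $E|\chi(e_1)|<\infty$, and that $Eh(e_1)\chi(e_1)\ge0$ for every bounded nondecreasing $h$. Then for each $\epsilon>0$,*

$$P\{\langle s(a+e),\chi(e)\rangle<-\epsilon n\}\to0.$$

**Proof.** Fix $\delta>0$. Choose a Lipschitz function $\chi_0$, supported in some $[-M,M]$, with $E|\chi(e_1)-\chi_0(e_1)|\le\delta$. We may assume $P(|e_1|\le M)\ge1/2$. Fix $\lambda>0$ so small that $z-\lambda\chi_0(z)$ is strictly increasing. Put

$$D=\lambda^{-1}\{F(a+e)-F(a+e-\lambda\chi_0(e))\}.$$

By convexity,

$$\langle s(a+e),\chi_0(e)\rangle\ge D\ge\langle s(a+e-\lambda\chi_0(e)),\chi_0(e)\rangle.$$

Condition on the positions and values of the errors outside $[-M,M]$. The coordinate $s_j(a+e-\lambda\chi_0(e))$ is nondecreasing in $e_j$ and bounded by $K$. Hence each term of the last inner product has conditional mean at least $-2K\delta$, and the conditional mean of $D$ is at least $-2K\delta n$.

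Changing one error within $[-M,M]$ changes $D$ by a bounded amount, so the conditional variance of $D$ is $O(n)$. Finally, replacing $\chi_0$ by $\chi$ changes the first inner product by at most $\{K\delta+o_p(1)\}n$. Since $\delta$ is arbitrary, the lemma follows. ∎

**Lemma A.6.** *Under Assumption A.5, for every $\epsilon>0$ there is $c>0$ with $\liminf P(\alpha_n\ge c)\ge1-\epsilon$.*

**Proof.** Put $\mu=E(e_1\mid|e_1|\le M)$ and

$$e_i^\circ=(e_i-\mu)1\{|e_i|\le M\},\qquad b_i=(e_i-\mu)1\{|e_i|>M\}.$$

In each case of A.5, $\mu\mathbf 1\in V$. Hence $F(e)=F(b+e^\circ)$. Also $|b_i|\le2|e_i|$. Let $r$ and $\tilde r$ be optimal residual vectors for $b$ and $b+e^\circ$.

Let $\rho^*$ be the convex conjugate of $\rho$. It is nonnegative and vanishes at zero. Define

$$\Gamma(x,w)=\rho(x)+\rho^*(w)-xw\ge0.$$

*Step 1: the large errors alone.* We construct a function $w=w(b)\in V^\perp\cap[-K,K]^n$ such that

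$$G=\|w\|^2+\sum_i\Gamma(r_i,w_i)\quad\text{satisfies}\quad\lim_{M\to\infty}\limsup_n n^{-1}EG=0. \tag{13}$$

Under A.5(a), take $w=0$. Then $G=F(b)\le K\|b\|_1$, and (13) follows.

Under A.5(c), take $w=s(b)$. Then every $\Gamma(r_i,w_i)$ vanishes, and Lemma A.3 applies with $y=b$ and $y'=0$.

Under A.5(b), use the Moreau envelope

$$\rho_\lambda(x)=\min_z\{\rho(z)+(x-z)^2/(2\lambda)\}.$$

It is even and convex, and its derivative is bounded by $K$ and is $1/\lambda$-Lipschitz. It satisfies $0\le\rho-\rho_\lambda\le\lambda K^2/2$ and $\rho_\lambda^*(w)=\rho^*(w)+\lambda w^2/2$. Define $F_\lambda$ by (2) with this loss, and take $w=\nabla F_\lambda(b)$.

The vector $w$ is odd in $b$, and $b$ is symmetric, so $Ew=0$. With $\epsilon_M$ as in the proof of Lemma A.4, Lemma A.2 gives $E\|w\|^2\le16K\epsilon_Mn/\lambda$. Also $F_\lambda(b)=\langle w,b\rangle-\sum_i\rho_\lambda^*(w_i)$, whence

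$$\sum_i\Gamma(r_i,w_i)=F(b)-F_\lambda(b)-\lambda\|w\|^2/2\le\lambda K^2n/2.$$

The choice $\lambda=\epsilon_M^{1/2}$ proves (13).

*Step 2: no vector of $V$ fits too many errors.* There is $\delta>0$, not depending on $M$, such that with probability tending to one,

$$\#\{i:|e_i-u_i|>2\delta\}\ge(1-\kappa)n/2\quad\text{for all }u\in V. \tag{14}$$

To see this, we use Theorem 1.1 of Rudelson and Vershynin (2015). It states that if a vector has independent coordinates with densities bounded by $C_0$, then its orthogonal projection on any $l$-dimensional subspace has density at most $(CC_0)^l$. Our $f$ is bounded, since $\sup f\le\int|f'|\le I_f^{1/2}$.

If (14) fails, some $u\in V$ is within $2\delta$ of $e$ on a set $J$ of at least $(1+\kappa)n/2$ indices. Project $(e_i)_{i\in J}$ on the orthogonal complement in $R^J$ of the restriction of $V$. This complement has dimension $l\ge(1-\kappa)n/2$, and the projection has norm at most $2\delta\sqrt n$. For a given $J$, this event has probability at most $(C\delta\sqrt{n/l})^l$. There are at most $2^n$ sets $J$, so (14) holds for small $\delta$.

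*Step 3: the bounded errors raise $F$ by order $n$.* Put $\omega=\min\{\rho(\delta),\rho(-\delta)\}/\delta$. For $|x|>\delta$ we have $\rho(x)\ge\omega|x|$. Considering separately $|z|\le\omega/2$ and $|z|>\omega/2$ gives

$$\Gamma(x,z)+z^2\ge c_1:=\min(\omega\delta/2,\ \omega^2/4)\qquad(|x|>\delta).$$

Now $\tilde r-r\in e^\circ+V$, and $e_i^\circ=e_i-\mu$ when $|e_i|\le M$. For large $M$, (14) shows that, with probability tending to one, $|\tilde r_i-r_i|>2\delta$ for at least $(1-\kappa)n/4$ indices. At each of them, $|\tilde r_i|$ or $|r_i|$ exceeds $\delta$. Therefore

$$\sum_i\Gamma(\tilde r_i,w_i)+G\ge c_2n,\qquad c_2=c_1(1-\kappa)/4.$$

Because $w\in V^\perp$,

$$F(e)-F(b)=\sum_i\Gamma(\tilde r_i,w_i)-\sum_i\Gamma(r_i,w_i)+\langle w,e^\circ\rangle\ge c_2n-2G+\langle w,e^\circ\rangle.$$

Given $b$, the $e_i^\circ$ are independent, centered and bounded, so $\langle w,e^\circ\rangle=O_p(\sqrt n)$. By convexity,

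$$\langle s(a+e),e^\circ\rangle\ge F(a+e)-F(a+b)\ge F(e)-F(b)-2K\|a\|_1.$$

By (13) and Markov's inequality, we can now fix $M$ so that

$$\liminf P\{\langle s(a+e),e^\circ\rangle\ge c_2n/2\}\ge1-\epsilon. \tag{15}$$

*Step 4: passage from $e^\circ$ to $\varphi(e)$.* Put

$$c_3=(2M)^{-1}\min_{|z|\le M}f(z),\qquad \chi(z)=\varphi(z)-c_3(z-\mu)1\{|z|\le M\}.$$

Then $E\chi(e_1)=0$, and

$$\int_x^\infty\chi f=f(x)-c_3\int_x^\infty(z-\mu)1\{|z|\le M\}f(z)\,dz\ge0.$$

Indeed, the last integral vanishes for $|x|\ge M$ and is always at most $2M$. Integration by parts shows that $\chi$ satisfies the hypothesis of Lemma A.5. That lemma and (15) give the assertion with $c=c_2c_3/4$. ∎

### A.3. Proofs of Theorems

#### A.3.1. Proof of Theorem 2.1

Lemmas A.4 and A.6 give $\liminf A_n>0$, and clearly $\sigma_n\le K$. Since $s(e)\in V^\perp$,

$$nA_n=E\langle s(e),(I_n-P)\varphi(e)\rangle\le(n\sigma_n^2)^{1/2}\{(n-q)I_f\}^{1/2}.$$

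This proves (4). For the remaining assertions we may pass to a subsequence on which $A_n\to A>0$ and $\sigma_n\to\sigma>0$. By Lemmas A.1 and A.4,

$$S(\theta)\to_D N(-AB_0\theta,\ \sigma^2B_0). \tag{16}$$

We next turn these marginal limits into a linear expansion. Fix $\theta$, and put $y=a+e$, $\eta=n^{-1/2}\tilde X\theta$ and

$$R(t)=F(y-t\eta)-F(y)+t\langle\eta,s(y)\rangle.$$

Then $R'(t)=\theta^\tau\{S(0)-S(t\theta)\}$, and $R'$ has Lipschitz constant $L\|\eta\|^2$.

For $t>0$, replacing $\eta_j$ by zero changes $R(t)$ by at most

$$t|\eta_j|\{|s_j(y)-s_j(y-t\eta)|+Lt|\eta_j|\}.$$

The $\eta_j$ are independent given $e$. The Efron–Stein inequality and the fourth moment condition yield

$$\operatorname{Var}\{R(t)\mid e\}\le4L^2t^4E\big(\|\eta\|^2\max_j\eta_j^2\big)\le4L^2t^4\Big(E\|\eta\|^4\sum_jE\eta_j^4\Big)^{1/2}\to0.$$

The quotient $\{R(1+h)-R(1)\}/h$ is within $hL\|\eta\|^2$ of $R'(1)$. Letting $n\to\infty$ and then $h\downarrow0$, we find that $R'(1)=Z_n+o_p(1)$, where $Z_n=E\{R'(1)\mid e\}$. Thus

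$$\theta^\tau S(\theta)=\theta^\tau S(0)-Z_n+o_p(1).$$

Given $e$, the variable $\theta^\tau S(0)$ is asymptotically $N(0,\sigma^2\theta^\tau B_0\theta)$, by the Lindeberg theorem and Lemma A.4. Since $Z_n$ is a function of $e$, for real $z$ we have

$$E\exp\{\mathrm iz\theta^\tau S(\theta)\}=\exp(-z^2\sigma^2\theta^\tau B_0\theta/2)\,E\exp(-\mathrm izZ_n)+o(1).$$

Comparison with (16) gives $Z_n\to_pA\theta^\tau B_0\theta$.

Applying this to $t\theta$ shows that $R'(t)\to_ptA\theta^\tau B_0\theta$ for each $t>0$. As $R'$ is monotone, integration gives

$$F(y-n^{-1/2}\tilde X\theta)-F(y)+\theta^\tau S(0)\to_p\tfrac12A\theta^\tau B_0\theta.$$

The left side is convex and differentiable in $\theta$. Pointwise convergence of such functions to a differentiable limit is locally uniform, and so is the convergence of their gradients (Rockafellar (1970), Theorems 10.8 and 25.7). Applying this along almost surely convergent subsequences, we get, for every $C$,

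$$\sup_{\|\theta\|\le C}\|S(\theta)-S(0)+A_nB_0\theta\|\to_p0. \tag{17}$$

Since $S(0)=O_p(1)$ and $AB_0$ is positive definite, the convexity argument of Pollard (1991) gives $\hat\theta=(A_nB_0)^{-1}S(0)+o_p(1)$. By (11), $\|d\|\to0$ and a conditional variance calculation, $S(0)=n^{-1/2}\Xi^\tau s(e)+o_p(1)$. This proves (5), and (16) gives (6).

For part (ii), we use two independent copies, as in Diaconis and Freedman (1984). Symmetry gives $Es(e)=0$. By Lemma A.4 and the Lindeberg theorem applied given $(e,\tilde e)$, the vectors

$$T=n^{-1/2}\Xi^\tau s(e),\qquad \tilde T=n^{-1/2}\Xi^\tau s(\tilde e)$$

converge jointly to independent $N(0,\sigma^2B_0)$ vectors. For bounded continuous $h$, the variance of $E\{h(T)\mid X\}$ equals $\operatorname{Cov}\{h(T),h(\tilde T)\}$, which tends to zero. Together with (5), this proves (ii). ∎

#### A.3.2. Proof of Theorem 2.2

Theorem 2.1 shows that (a) implies (b). Suppose that (a) fails. Take $g=m=0$, $q=[\kappa n]$ and $N=n-q$, and let

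$$V=\Big\{u:\ u_i=\frac1{2N}\sum_{j\le q}u_j\ \text{ for all }i>q\Big\}.$$

This space has dimension $q$. Let $u$ be an optimal fit to $e$, and let $H$ be its common value at the indices $i>q$. Orthogonality of $s(e)$ to $V$ means that

$$s_j(e)=-\frac1{2N}\sum_{i>q}\psi(e_i-H),\qquad j\le q.$$

Thus the first $q$ scores are equal and have absolute value at most $K/2$. Since $\psi(\pm\infty)=\pm K$, the first $q$ residuals are bounded by a constant. Hence

$$H=\frac q{2N}\,\bar e+O(1),\qquad \bar e=q^{-1}\sum_{j\le q}e_j. \tag{18}$$

If $H\ge0$, every $i>q$ with $e_i<-1$ has $|s_i(e)|\ge\psi(1)>0$. If $H<0$, the same holds for those with $e_i>1$. So $\nu_n\ge c$ with probability tending to one.

On $\{H>R\}$,

$$|\alpha_n|\le\frac Kn\Big|\sum_{j\le q}\varphi(e_j)\Big|+\frac Kn\Big|\sum_{i>q}\varphi(e_i)\Big|+\frac1n\sum_{i>q}\{K+\psi(e_i-R)\}|\varphi(e_i)|.$$

The first two terms are $o_p(1)$. The limit in probability of the third tends to zero as $R\to\infty$. The event $\{H<-R\}$ is treated symmetrically. By (18), for each $\epsilon>0$ there is therefore an $R$ such that

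$$P(|\bar e|>R,\ |\alpha_n|>\epsilon)\to0. \tag{19}$$

Since (a) fails, $\bar e$ does not tend to zero in probability. Pass to a subsequence on which $\bar e$ converges in law on $[-\infty,\infty]$ to a symmetric limit other than the point mass at zero, and on which $(\nu_n,\alpha_n)\to_D(\nu,\alpha)$.

If the limit of $\bar e$ has no mass at infinity, it is a nondegenerate infinitely divisible law, and so has unbounded support (Feller (1971), Section VI.3). In either case it charges $\{|x|>R\}$ for every $R$. By (19), the bounded variable $\gamma=\alpha/\nu$ satisfies

$$P(|\gamma|\le\epsilon)>0\quad\text{for every }\epsilon>0. \tag{20}$$

Suppose that (b) holds, and pass to a further subsequence with $v_n\to v$. The right side of (9) is continuous, so $v>0$ and

$$E\Phi(x\gamma)=\Phi(x/v)\quad\text{for all }x.$$

Letting $x\to\infty$ shows that $\gamma>0$ a.s. The first and third derivatives at zero give $E\gamma=1/v$ and $E\gamma^3=1/v^3$. By the equality case of Jensen's inequality, $\gamma=1/v$ a.s. This contradicts (20), so (b) fails.

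Finally, suppose that $x_lP(|e_1|>x_l)=R_l^2\to\infty$. Choose sample sizes for which $q=[x_l/R_l]$. Then $q\to\infty$, and Lévy's inequality for symmetric variables gives

$$P(|\bar e|>R_l)\ge\tfrac12P\big(\max_{j\le q}|e_j|>x_l\big)\to\tfrac12.$$

By (19), every subsequential limit has $P(\alpha=0)\ge1/2$. The right side of (9) is then at most $3/4$ for all $\theta$, so $\hat\theta$ is not bounded in probability. ∎

#### A.3.3. Proofs of Theorems 2.3 and 3.1

Every subsequence has a further subsequence on which $(\nu_n,\alpha_n)\to_D(\nu,\alpha)$. Lemma A.6 gives $0<\alpha\le\nu I_f^{1/2}$ a.s. Hence $\gamma_n\to_D\alpha/\nu\in(0,I_f^{1/2}]$, and (9) holds with a continuous distribution function on the right. The convergence is therefore uniform, as is that of $E\Phi(x\gamma_n)$ to $E\Phi(x\alpha/\nu)$. This proves Theorem 2.3.

For Theorem 3.1, the matrix $\Xi^\tau(I_n-P)\Xi$ has mean $(n-q)B_0$, and its entries have variances $O(n)$. Since $\|d\|\to0$, it follows that $\hat B_n\to_pB_0$.

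In part (i), the Lipschitz property gives $\|s(\hat y)-s(a+e)\|\le Ln^{-1/2}\|\tilde X\hat\theta\|=O_p(1)$. Lemma A.4 then gives $\hat\sigma_n^2-\sigma_n^2\to_p0$.

To treat $\hat A_n$, append $\zeta$ to $X$ as a covariate with true coefficient zero. The enlarged model satisfies the same assumptions, with covariance matrix $\operatorname{diag}(B_0,1)$. In that model $\hat A_n$ is the last coordinate of $S(\hat\theta,-1)-S(\hat\theta,0)$. Since $\hat\theta=O_p(1)$, (17) gives $\hat A_n-A_n\to_p0$. Part (i) now follows from (6).

In part (ii), Lemma A.1 gives $S(0)/(\hat B_n^{1/2}\nu_n)\to_D N(0,1)$, which proves the coverage statement. Every point of the confidence set satisfies $|S(\theta)|\le zK\hat B_n^{1/2}$. The function $S$ is nonincreasing, and along subsequences $S(\pm C)\to_D\nu W\mp\alpha B_0C$ with $\alpha>0$ a.s. The limiting probability that the set lies in $\{|\theta|\le C\}$ can therefore be made arbitrarily close to one by taking $C$ large. ∎
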